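# Understanding GAN Stability: the LQG Setting with General Covariance and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic GAN of Feizi, Farnia, Ginart and Tse learns a $d$-dimensional Gaussian with a rank-$r$ linear generator and a quadratic discriminator. Its min-max solution is the $r$-PCA of the data covariance $K$. Its gradient dynamics were shown to be globally stable when $K=I$ and $r=d$. In this paper, we treat every positive definite $K$ and every rank. Let $\tau$ be the ratio of the discriminator's learning rate to the generator's. If $\tau\lambda_{\min}(K)>1$, the gradient flow converges exponentially fast to the $r$-PCA, from every nonsingular initialization when $r=d$ and from almost every initialization when $r<d$. For $r<d$ the constant $1$ is optimal. For $r=d$, no condition on $\tau$ is needed if the condition number of $K$ is at most $16$, and both full-rank guarantees extend to alternating gradient descent with small constant steps.

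## 1 Introduction

A Generative Adversarial Network (GAN) is trained by letting two players follow opposite gradients of one objective. Even when the solution of the game is the right model, the players may never reach it. Feizi, Farnia, Ginart and Tse [1] proposed to study this difficulty on Gaussian data, where the right model is known. They designed the *quadratic GAN* and showed that its global solution is the empirical $r$-PCA.

Their stability theorem for this architecture [1, Theorem 4] assumes that the sample covariance is exactly the identity and that the generator has full rank. For $r<d$, they show that training fails if the ranges of the generator and the discriminator are tied together [1, Theorem 5]. They also argue informally that an untied, full-rank discriminator will not help, and they add an outer optimization over subspaces.

This leaves two questions. Do the gradient dynamics learn an *unknown* covariance? Can they find the principal subspace on their own? We answer both positively.

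### 1.1 Main Results

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $K$, and let $\tau$ be the learning-rate ratio.

| | Rank | Condition | Initializations converging to PCA |
|---|---|---|---|
| [1, Theorem 4] | $r=d$ | $K=I$, $\tau=1$ | all nonsingular ones |
| Theorem 1(a) | $r=d$ | $\tau\lambda_d>1$ | all nonsingular ones |
| Theorem 1(b) | $r=d$ | $\lambda_1\le16\lambda_d$, any $\tau$ | all nonsingular ones |
| Theorem 3 | $r<d$ | $\tau\lambda_d>1$ | almost all |
| Theorem 4(a) | $r<d$ | $\tau\lambda_r>1$ | at least an open set |
| Theorem 4(b) | $r<d$ | $\tau\lambda_r<1$ | a null set |

Theorem 4 assumes $\lambda_r>\lambda_{r+1}$, and part (b) excludes at most $r-1$ values of $\tau$. Theorem 2 is a discrete-time version of Theorem 1.

The analysis has three steps. First, we observe that a difference of the players' Gram matrices obeys a linear equation (Section 2). Second, we construct Lyapunov functions that do not require the iterates to commute with $K$ (Section 3.1). Finally, in the low-rank case the discriminator tends to a matrix at which the vector field is undefined, and we control the flow near this singularity to exclude the non-principal limits (Section 3.2).

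### 1.2 Prior Work

Related work falls into three groups.

(1) *Formulation.* The link between GANs and PCA is developed further in [2, 3]. Bréchet et al. [4] characterize the critical points of the rank-constrained Bures–Wasserstein loss and prove convergence of gradient methods under conditions on the initialization. There the inner maximization is solved exactly, so no discriminator is trained.

(2) *Stability of GANs.* Local results include [5] and the finite timescale separation theorem of [6]. They concern equilibria at which the objective is smooth, which excludes our low-rank limits. Gemp and Mahadevan [7] study modified updates for a different linear-quadratic GAN. References [8, 9] derive local learning-rate conditions in high-dimensional scaling limits of other linear GANs. We know of no extension of [1, Theorem 4] to general covariances or to $r<d$.

(3) *Min-max dynamics for PCA.* For the similarity matching game, which has a different objective, [10] gives a local stability condition on the learning-rate ratio, and [11] proves global stability at one particular ratio.

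We also borrow several ideas. Differences of Gram matrices are a standard tool for linear networks [12]. Our first Lyapunov function follows Popov's method for a linear system in feedback with a nonlinearity [13, Chapter 7]. The second builds on the log-determinant divergences of [1]. Saddle avoidance is usually deduced from the center-stable manifold theorem [14]. That theorem does not apply at a singular limit, so we use a classical cone argument together with energy estimates of singular perturbation type [13, Chapter 11].

## 2 Quadratic GAN

Let $K\succ0$ be the sample or population covariance. The generator is $G\in\mathbb R^{d\times r}$ and the discriminator is $H\in\mathbb R^{d\times d}$. With $U=GG^\top$ and $A=HH^\top$, the game of [1] is
$$
\min_G\max_H\ J(G,H)=\operatorname{Tr}[(I-A)K]-\operatorname{Tr}[(A^{-1}-I)U].
$$
We call $(G,H)$ *admissible* if $G$ has rank $r$ and $H$ is invertible. The requirement $\operatorname{range}(G)\subseteq\operatorname{range}(H)$ then holds automatically, and we impose no other constraint.

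One round of $(s_G,s_D)$-alternating gradient descent takes $s_G$ descent steps in $G$ of size $\eta/(2s_G)$, followed by $s_D$ ascent steps in $H$ of size $\tau\eta/(2s_D)$. As $\eta\to0$ we obtain the flow
$$
\dot G=(A^{-1}-I)G,\qquad \dot H=\tau\,(A^{-1}UA^{-1}-K)H. \tag{1}
$$
The Lyapunov argument of [1] concerns this flow with $\tau=1$. Admissible solutions exist for all $t\ge0$ and remain admissible (Appendix A).

Replacing $(G,K)$ by $(\sqrt\tau\,G,\tau K)$ reduces (1) to the case $\tau=1$. Thus the condition $\tau\lambda_d>1$ can also be met with equal learning rates, by multiplying the data by a constant. **In the formulas and proofs below we normalize $\tau=1$.** The theorems are stated for general $\tau$.

Write $\{X,Y\}=XY+YX$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Frobenius inner product and norm. Then
$$
\dot U=\{A^{-1},U\}-2U,\qquad \dot A=\{A^{-1},U\}-\{K,A\}. \tag{2}
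$$
The nonlinear terms coincide. Define
$$
B=A-I,\qquad E=U-A-(K-I),\qquad \mathcal L X=\{K-I,X\}.
$$
Subtracting the two equations in (2) gives
$$
\dot E=\{K,A\}-2U=-2E+\mathcal LB. \tag{3}
$$
The operator $\mathcal L$ is positive definite on symmetric matrices exactly when $\lambda_d>1$.

Let $\mathcal P$ be the set of orthogonal projections that commute with $K$. A rank-$r$ projection $P\in\mathcal P$ is *principal* if the eigenvalues of $K$ on its range are $\lambda_1,\dots,\lambda_r$. In that case $KP$ is an $r$-PCA of $K$. It is unique if $\lambda_r>\lambda_{r+1}$.

## 3 Stability

All proofs are in Appendix B.

### 3.1 The Full-Rank Case

**Theorem 1.** *Let $r=d$, and assume that either*

*(a) $\tau\lambda_d>1$, or*

*(b) $\lambda_1\le16\lambda_d$ and $\tau>0$ is arbitrary.*

*Then $(U,A)\to(K,I)$ exponentially fast along every admissible solution of (1). In case (a) the error is $O(e^{-t})$.*

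For part (a), we use the Lyapunov function
$$
V_1=\tfrac16\operatorname{Tr}\big[(A-I)^2(A+2I)\big]+\langle E,\mathcal L^{-1}E\rangle .
$$
For part (b), we put $Q=K^{-1}-\lambda_1^{-1}I\succeq0$ and use
$$
\begin{aligned}
V_2={}&\operatorname{Tr}[K^{-1}U]-\log\det(K^{-1}U)-d\\
&+\lambda_1^{-1}\operatorname{Tr}[A^{-1}+\log A-I]+\operatorname{Tr}\big[Q(A-I)^2(A+I)^{-1}\big].
\end{aligned}
$$
The conclusion carries over to the discrete algorithm.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $s_G,s_D\ge1$ and a compact set of admissible initializations. There are $\eta_0,c,C>0$ such that, for $0<\eta\le\eta_0$, the $(s_G,s_D)$-alternating gradient descent started in this set satisfies*
$$
\|U_k-K\|+\|A_k-I\|\le Ce^{-c\eta k}
$$
*after $k$ rounds.*

### 3.2 The Low-Rank Case

A log-determinant divergence is infinite when $U$ is singular. In contrast, $V_1$ is a polynomial, and it decreases for every rank. This leads to our main result.

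**Theorem 3.** *Let $r<d$ and $\tau\lambda_d>1$. For every admissible solution of (1), there is $P\in\mathcal P$ of rank $r$ such that $(U,A)\to(KP,P)$ exponentially fast. For Lebesgue-almost every initialization, $P$ is principal, so $GG^\top$ converges to an $r$-PCA of $K$.*

No eigenvalue gap is assumed. The discriminator is invertible at every finite time, and it loses exactly $d-r$ dimensions in the limit. This is consistent with [1, Theorem 5], which concerns tied ranges. It shows, however, that the informal argument in [1] against a full-rank discriminator does not hold for the flow.

In the low-rank case a condition on $\tau$ is unavoidable.

**Theorem 4.** *Let $r<d$ and $\lambda_r>\lambda_{r+1}$. Let $\mathcal B$ be the set of admissible initializations from which $U$ converges to the $r$-PCA of $K$ under (1).*

*(a) If $\tau\lambda_r>1$, then $\mathcal B$ contains a nonempty open set.*

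*(b) If $\tau\lambda_r<1$ and $\tau\lambda_i\ne1$ for all $i<r$, then $\mathcal B$ has measure zero.*

*(c) If $r=1$ and $\tau\lambda_1>1$, then $\mathcal B$ contains every admissible $(G,H)$ with $\tau(v^\top G)^2>\|H^\top v\|^2$, where $v$ is a leading unit eigenvector of $K$.*

Part (b) shows that the constant $1$ in Theorem 3 is optimal for every $r<d$. Indeed, given $c<1$, one can choose distinct eigenvalues with $c<\tau\lambda_d<\tau\lambda_1<1$. The condition in part (c) holds for any generator not orthogonal to $v$, once the initial discriminator is small enough.

## 4 Discussion

The quadratic GAN needs neither white data nor an outer search over subspaces. For every nonsingular covariance, an explicit and finite learning-rate ratio makes its gradient flow recover PCA.

Three questions remain open. For $r=d$, when $\lambda_1>16\lambda_d$ and $\tau\lambda_d\le1$, we have only local stability, by (9) below. For $r<d$ and $1/\lambda_r<\tau\le1/\lambda_d$, we do not know whether $\mathcal B$ has full measure. Finally, our low-rank results concern the flow. Since $A^{-1}$ is unbounded there, they do not imply convergence with a constant step size.

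## Appendix A: Basic Properties of the Flow

For a smooth scalar function $\varphi$, equation (2) gives
$$
\tfrac{d}{dt}\operatorname{Tr}\varphi(A)=2\operatorname{Tr}[UA^{-1}\varphi'(A)]-2\operatorname{Tr}[KA\varphi'(A)]. \tag{4}
$$
In particular,
$$
\tfrac{d}{dt}\big(\operatorname{Tr}U+\tfrac12\|B\|^2\big)=-2\operatorname{Tr}[KAB]\le\tfrac12\operatorname{Tr}K,\qquad \tfrac{d}{dt}\log\det A\ge-2\operatorname{Tr}K. \tag{5}
$$
Hence $G$, $H$ and $H^{-1}$ are bounded on bounded time intervals, and solutions are global. The rank of $G$ is constant because $G$ solves a linear equation.

Define
$$
Z=A^{-1}G,\qquad M=G^\top Z-I,\qquad \Xi=ZM-(K-I)G .
$$
Then $\dot G=Z-G$ and $\dot A=ZG^\top+GZ^\top-\{K,A\}=\{A,ZZ^\top-K\}$. Differentiating $AZ=G$, and then $M$ and $\Xi$, we obtain
$$
\dot Z=-A^{-1}\Xi+(K-ZZ^\top)Z,\qquad \dot M=-Z^\top\Xi-\Xi^\top Z,\qquad \dot\Xi=-A^{-1}\Xi M+\mathcal R, \tag{6}
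$$
where $\mathcal R=(K-ZZ^\top)ZM+Z\dot M-(K-I)(Z-G)$.

The symmetric matrix $M$ is real-analytic in $t$. By Rellich's theorem [15, Chapter II, §6], it has analytic eigenvalue branches and analytic orthonormal eigenvectors. So, outside a discrete set of times, each ordered eigenvalue $\nu_i$ satisfies $\dot\nu_i=x^\top\dot Mx$ for a corresponding unit eigenvector $x$. By (6),
$$
\tfrac{d}{dt}\nu_i^2=-4\nu_i^2\|Zx\|^2+4\nu_i\langle Zx,(K-I)Gx\rangle\le\|(K-I)G\|^2. \tag{7}
$$

We say that $q(t)\to\ell$ *in measure* if, for each $\epsilon>0$, the measure of $\{t'\in[t,t+1]:|q(t')-\ell|>\epsilon\}$ tends to zero. We use two elementary facts about locally Lipschitz functions on a half-line.

* **(F1)** If $\dot q$ is bounded above and $q\to\ell$ in measure, then $q\to\ell$. To see this, compare $q(t)$ with values close to $\ell$ taken just before and just after $t$.
* **(F2)** If $\dot q\le\alpha-cq^2$ with $\alpha,c>0$, then $\limsup q^2\le\alpha/c$. The upper bound on $q$ follows by comparison. A value below $-\sqrt{\alpha/c}$ would force blow-up in finite time.

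## Appendix B: Proofs

Unless stated otherwise, positive constants $c,C$ may depend on $K$ and on the trajectory, but not on time.

### B.1 Proof of Theorem 1

Assume first that $\lambda_d>1$, and allow any $r\le d$. By (3), $2\mathcal L^{-1}E=B-\mathcal L^{-1}\dot E$. Therefore
$$
\tfrac{d}{dt}\langle E,\mathcal L^{-1}E\rangle=2\operatorname{Tr}[KAB]-2\operatorname{Tr}[UB]-\langle\dot E,\mathcal L^{-1}\dot E\rangle .
$$
Add (4) with $\varphi(a)=(a-1)^2(a+2)/6$, for which $\varphi'(a)=(a^2-1)/2$. This gives $\dot V_1=-\mathcal D$, where
$$
\mathcal D=\operatorname{Tr}[UA^{-1}B^2]+\operatorname{Tr}[KAB^2]+\langle\dot E,\mathcal L^{-1}\dot E\rangle. \tag{8}
$$
All three terms are nonnegative. Hence $U$ and $A$ stay bounded and $\int_0^\infty\mathcal D<\infty$. We regard $\mathcal D$ as a function of $(U,A)$ through $\dot E=\{K,A\}-2U$.

**Lemma 1.** *Let $\lambda_d>1$, and fix a bounded set of pairs $U\succeq0$, $A\succ0$. There is $C$ such that every pair in this set admits $P\in\mathcal P$ with*
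$$
\|A-P\|^2+\|U-KP\|^2+|V_1(U,A)-V_1(KP,P)|\le C\mathcal D .
$$

*Proof.* Let $\Pi$ be the spectral projection of $A$ for $[1/2,\infty)$, and let $\Pi'=I-\Pi$. The first two terms of (8) give
$$
\operatorname{Tr}[\Pi'U]+\operatorname{Tr}[\Pi'A]+\|A-\Pi\|^2\le C\mathcal D .
$$
Since $U\succeq0$ is bounded, we also have $\|\Pi'U\|^2\le C\mathcal D$. The third term of (8) now gives $\|\{K,\Pi\}-2U\|^2\le C\mathcal D$. Multiplying this matrix on the left by $\Pi'$, we get $\|\Pi'K\Pi\|^2\le C\mathcal D$. Equivalently, $\|K\Pi-\Pi K\|^2\le C\mathcal D$.

Let $\bar\Pi$ be the block-diagonal part of $\Pi$ with respect to the eigenspaces of $K$. Then $\|\Pi-\bar\Pi\|^2\le C\mathcal D$. Rounding the eigenvalues of $\bar\Pi$ to $0$ or $1$ produces an orthogonal projection $P$ nearest to $\bar\Pi$. It commutes with $K$, and $\|P-\Pi\|\le2\|\Pi-\bar\Pi\|$. This bounds $\|A-P\|^2$. The identity $2(U-KP)=\{K,A-P\}-\dot E$ bounds $\|U-KP\|^2$.

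Put $P'=I-P$. Then
$$
\operatorname{Tr}[P'A]=\|A^{1/2}P'\|^2\le2\operatorname{Tr}[\Pi'A]+C\|P-\Pi\|^2\le C\mathcal D,
$$
and likewise $\operatorname{Tr}[P'U]\le C\mathcal D$. At $(KP,P)$ we have $\mathcal L^{-1}E=-P'/2$, so $\nabla_UV_1=-P'$ and $\nabla_AV_1=P'/2$. Taylor expansion of the polynomial $V_1$ yields
$$
V_1(U,A)-V_1(KP,P)=\tfrac12\operatorname{Tr}[P'A]-\operatorname{Tr}[P'U]+O(\mathcal D)=O(\mathcal D).\qquad\blacksquare
$$

**Lemma 2.** *Let $\lambda_d>1$ and $1\le r\le d$. Along every admissible solution, $(U,A)\to(KP,P)$ exponentially fast for some $P\in\mathcal P$ of rank $r$.*

*Proof.* The quantity $V_1(KP,P)=\frac13\operatorname{Tr}P'+\frac12\operatorname{Tr}[(K-I)P']$ takes finitely many values on $\mathcal P$. By Lemma 1, the distance of $V_1(t)$ from this finite set is at most $C\mathcal D(t)$. Since $\mathcal D$ is integrable, the limit $V_\infty$ of $V_1(t)$ belongs to the set. For large $t$ it is the nearest element, so $V_1-V_\infty\le C\mathcal D=-C\dot V_1$. Thus $\int_t^\infty\mathcal D\le Ce^{-ct}$. By Cauchy–Schwarz on unit intervals, $\int_t^\infty\sqrt{\mathcal D}$ also decays exponentially.

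By (8) and Cauchy–Schwarz, each of $\|\dot E\|$, $|\operatorname{Tr}[UB]|$ and $|\operatorname{Tr}[KAB]|$ is at most $C\sqrt{\mathcal D}$. Moreover,
$$
\tfrac{d}{dt}\operatorname{Tr}U=2\operatorname{Tr}[UA^{-1}B^2]-2\operatorname{Tr}[UB].
$$
Together with (5), this shows that $U-A$, $\operatorname{Tr}U$ and $\|B\|^2$ converge exponentially. To identify the limits, apply Lemma 1 along times $t_j\to\infty$ with $\mathcal D(t_j)\to0$. As $\mathcal P$ is compact, some $(KP,P)$ is a limit point of the trajectory. Its rank $k$ is at most $r$, and
$$
U-A\to(K-I)P,\qquad \operatorname{Tr}A\to k,\qquad\|A\|^2\to k,
$$
all exponentially fast.

Let $\Pi_G$ be the orthogonal projection onto the range of $G$. Cauchy–Schwarz gives $r^2\le\operatorname{Tr}[\Pi_GA^{-1}]\operatorname{Tr}A$, so
$$
\tfrac{d}{dt}\log\det G^\top G=2\operatorname{Tr}[\Pi_GA^{-1}]-2r\ge\frac{2r^2}{\operatorname{Tr}A}-2r .
$$
If $k<r$, this contradicts the boundedness of $G$. Hence $k=r$.

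Finally, let $\Pi_0=I-\Pi_G$. From $\operatorname{Tr}[\Pi_0U]=0$ we get
$$
\operatorname{Tr}[\Pi_0A]+\operatorname{Tr}[\Pi_0(K-I)P]=O(e^{-ct}).
$$
Both terms are nonnegative. The second is at least $(\lambda_d-1)\operatorname{Tr}[\Pi_0P]=\frac12(\lambda_d-1)\|\Pi_0-P'\|^2$. It follows that $\operatorname{Tr}[P'A]$ decays exponentially. So does
$$
\|A-P\|^2=\|A\|^2-2\operatorname{Tr}A+2\operatorname{Tr}[P'A]+r.
$$
Since $U-A\to(K-I)P$ exponentially, the lemma follows. $\blacksquare$

**Part (a).** Lemma 2 with $r=d$ gives convergence to $(K,I)$. For any $K\succ0$, the linearization of (2) at this point is
$$
\delta\dot U=-\{K,\delta A\},\qquad \delta\dot A=2\,\delta U-2\{K,\delta A\}. \tag{9}
$$
Its eigenvalues are the roots of $\sigma^2+2\mu\sigma+2\mu$, with $\mu=\lambda_i+\lambda_j$. They always have negative real part. If $\mu>2$, they are real and less than $-1$. This gives the rate $O(e^{-t})$.

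**Part (b).** The condition number is unchanged by the normalization $\tau=1$, so $0\preceq Q\preceq15\lambda_1^{-1}I$. Put $D=I-A^{-1}$ and $R=(A+I)^{-1}$. Then $\dot U=-\{D,U\}$ and $(A-I)^2R=A-3I+4R$. Using (2) and (4), we find $\dot V_2=\operatorname{Tr}[UX]+Y$, where
$$
\begin{aligned}
X&=-\{Q,D\}+\{A^{-1},Q-4RQR\}+2\lambda_1^{-1}D(A^{-2}-I),\\
Y&=2\operatorname{Tr}[QKD]-\langle Q-4RQR,\{K,A\}\rangle .
\end{aligned}
$$

First, we show that $Y\le0$. Since $AR=I-R$,
$$
Y=2\operatorname{Tr}[QK(D-A+4R)]-8\operatorname{Tr}[QRKR].
$$
In an eigenbasis of $K$,
$$
\operatorname{Tr}[QRKR]-\operatorname{Tr}[QKR^2]=\tfrac12\sum_{i,j}R_{ij}^2(\lambda_i^{-1}-\lambda_j^{-1})(\lambda_j-\lambda_i)\ge0 .
$$
Also $D-A+4R-4R^2=-B^2(A^{-1}+R^2)\preceq0$ and $QK\succeq0$. Hence $Y\le0$.

Next, apply the scalar identity
$$
\Big(\frac1a+\frac1b\Big)\Big(2-\frac4{(a+1)(b+1)}\Big)-2=-\frac{2(a-1)(b-1)}{ab}\Big(1-\frac1{(a+1)(b+1)}\Big)
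$$
to the entries of $Q$ in an eigenbasis of $A$. It gives $X=-2DRSRD$, with
$$
S=(A+I)Q(A+I)-Q+\lambda_1^{-1}(A+I)^3A^{-1}.
$$
We claim that $S\succ0$. Expanding both sides shows that
$$
15\big[(A+I)Q(A+I)-Q\big]=(4A+3I)Q(4A+3I)-(A-3I)Q(A-3I).
$$
The bounds on $Q$ therefore imply
$$
\lambda_1S\succeq(A+I)^3A^{-1}-(A-3I)^2=(3A-I)^2A^{-1}\succeq0.
$$
If $x^\top Sx=0$, then $Ax=x/3$. In that case $x^\top Sx=\frac79x^\top Qx+\frac{64}{9\lambda_1}\|x\|^2$, so $x=0$. This proves the claim.

Thus $\dot V_2\le0$, with equality only if $A=I$. The sublevel sets of $V_2$ are compact in $\{U\succ0,\ A\succ0\}$. By LaSalle's invariance principle [13, Theorem 4.4], every trajectory approaches the largest invariant subset of $\{A=I\}$. On that subset $0=\dot A=2(U-K)$, so it is the point $(K,I)$. The rate is exponential by (9). $\blacksquare$

### B.2 Proof of Theorem 2

Each gradient step multiplies $G$ or $H$ on the left by a matrix that depends only on $(U,A)$. One round therefore defines a map $T_\eta$ on pairs $(U,A)$, and this map fixes $(K,I)$. If $\mathcal X$ is the vector field (2), then $T_\eta=\mathrm{id}+\eta\mathcal X+O(\eta^2)$ in $C^1$ on compact sets of positive definite pairs.

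By (9), there are an inner product and a closed ball $\mathcal O$ about $(K,I)$ on which the Jacobian satisfies $\langle z,\mathcal X'z\rangle\le-2c\|z\|^2$. Smaller concentric balls are forward invariant under the flow. For small $\eta$, the map $T_\eta$ contracts $\mathcal O$ by the factor $1-c\eta$.

By Theorem 1 and compactness, all flow trajectories from the given set lie in the ball of half the radius at a common time $t_0$. Up to time $t_0+1$, the discrete iterates stay within $O(\eta)$ of the flow, uniformly, by the discrete Gronwall inequality. For small $\eta$ they therefore lie in $\mathcal O$ at round $\lceil t_0/\eta\rceil$, and they contract from then on. $\blacksquare$

### B.3 Proof of Theorem 3

The first assertion is Lemma 2. For the second, we need two lemmas that hold for any $K\succ0$. Call a rank-$r$ projection $P\in\mathcal P$ *nondegenerate* if the eigenvalues $\mu_1\ge\dots\ge\mu_r$ of $K$ on its range all differ from $1$. The first lemma shows that $Z=A^{-1}G$ remains well behaved although $A^{-1}$ diverges.

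**Lemma 3.** *If an admissible solution satisfies $(U,A)\to(KP,P)$ with $P$ nondegenerate, then $Z-G\to0$ and $\int_t^{t+1}\|\dot Z\|^2\to0$.*

*Proof.* By taking squared norms, we see that $(A-I)G\to0$ and $(U-K)G\to0$.

*Step 1: the eigenvalues of $M$ converge.* Let $\Theta=(Z-G)^\top A(Z-G)\succeq0$. Then
$$
\Theta=M+I-G^\top G+o(1),\qquad \tfrac{d}{dt}\operatorname{Tr}U=2\operatorname{Tr}[M+I-G^\top G].
$$
Hence $\int_t^{t+1}\operatorname{Tr}\Theta\to0$. The eigenvalues of $G^\top G$ tend to the $\mu_i$, so $\nu_i\to\mu_i-1$ in measure. By (7) and (F1), $\nu_i^2\to(\mu_i-1)^2\ne0$. Continuity then gives $\nu_i\to\mu_i-1$.

Consequently $M$ and $M^{-1}$ are bounded for large $t$, and taking traces shows that $\Theta\to0$. It follows that
$$
\Xi=(Z-G)M+G(M+I)-KG=(Z-G)M+o(1). \tag{10}
$$
In particular, $\|Z\|\le C(1+\|\Xi\|)$ and $\epsilon(t):=\|A^{1/2}\Xi\|^2\to0$.

*Step 2: $Z$ is bounded.* Let $q=\langle\Xi,\Xi M^{-1}\rangle$ and $\omega=\langle\Xi,A^{-1}\Xi\rangle$. Cauchy–Schwarz gives $\|\Xi\|^4\le\epsilon\omega$, and hence $q^2\le C\epsilon\omega$. By (6), for large $t$,
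$$
\dot q=-2\omega+O(1+\|\Xi\|^4)\le C-\omega\le C-q^2 .
$$
By (F2), $q$ is bounded. Integrating, we get $\int_t^{t+1}\omega\le C$, and so $\int_t^{t+1}\|\Xi\|^4\to0$. Equation (6) also gives $\big|\frac{d}{dt}\|\Xi\|^2\big|\le C(1+\omega)$. Thus $\Xi$ is bounded, and so are $Z$, $\dot M$ and $\mathcal R$.

*Step 3: convergence.* Let $\Psi=A^{-1}\Xi$ and $q_1=\operatorname{Tr}[\Xi^\top A^{-1}\Xi M^{-1}]$. Then $q_1^2\le C\|\Psi\|^2$. Since $\dot A=\{A,ZZ^\top-K\}$, we have $\|\Psi^\top\dot A\Psi\|\le C\|\Psi\|\|\Xi\|$. By (6),
$$
\begin{aligned}
\dot q_1&=2\langle\dot\Xi,\Psi M^{-1}\rangle-\operatorname{Tr}[\Psi^\top\dot A\Psi M^{-1}]-\operatorname{Tr}[\Xi^\top\Psi M^{-1}\dot MM^{-1}]\\
&\le-\|\Psi\|^2+C\big(\|\mathcal R\|^2+\|\Xi\|^2\big).
\end{aligned} \tag{11}
$$
By (F2), $q_1$ is bounded, so $\int_t^{t+1}\|\Psi\|^2\le C$. Then $\int_t^{t+1}\|\dot\Xi\|^2\le C$, and $\Xi$ is uniformly continuous. With Step 2, this gives $\Xi\to0$.

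Now (10) gives $Z-G\to0$. Hence $(K-ZZ^\top)Z\to0$ and $\mathcal R\to0$. Applying (F2) to (11) again, with arbitrarily small $\alpha$, we get $q_1\to0$. Integrating (11) gives $\int_t^{t+1}\|\Psi\|^2\to0$. The claim about $\dot Z$ follows from (6). $\blacksquare$

**Local coordinates.** Fix a nondegenerate $P$ of rank $r<d$. Choose an orthonormal eigenbasis of $K$ in which $P=\operatorname{diag}(I,0)$ and $K=\operatorname{diag}(K_1,K_2)$. The diagonal matrix $\Lambda=K_1-I$ is invertible. Split all matrices accordingly. For $(U,A)$ near $(KP,P)$, set
$$
u=U_{11},\quad a=A_{11},\quad n=U_{21}u^{-1},\quad m=A_{21}a^{-1},
$$
$$
w=U_{21}-A_{21},\quad s=A_{22}-mam^\top,\quad \xi=Z_2G_1^{-1}.
$$
The matrix $T=(-m\ \ I)$ satisfies $TA=(0\ \ s)$. The equation $AZ=G$ therefore becomes
$$
s\xi=n-m,\qquad Z_1=\Phi G_1,\quad\text{where }\Phi=a^{-1}-m^\top\xi .
$$
Since $w=nu-ma$, we can recover
$$
m=(w-s\xi u)(u-a)^{-1},\qquad n=m+s\xi .
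$$
So $x=(u,a,w,s)$ and $\xi$ are smooth coordinates on the manifold of pairs with $U\succeq0$ of rank $r$ and $A\succ0$. They range over the open set where $u,a,s\succ0$ and $u-a$ is invertible.

Put $\chi=\xi-m\Phi$, so that $TZ=\chi G_1$ and $TG=s\xi G_1$. The blocks of (2), together with $\dot s=T\dot AT^\top$, give
$$
\begin{aligned}
\dot u&=\Phi u+u\Phi^\top-2u, & \dot a&=\Phi u+u\Phi^\top-\{K_1,a\},\\
\dot w&=K_2ma+maK_1-2nu,\qquad & \dot s&=\chi u\xi^\top s+s\xi u\chi^\top-\{K_2,s\}.
\end{aligned}
$$
Multiplying the first equation of (6) by $TA$ on the left and by $G_1^{-1}$ on the right gives
$$
\begin{aligned}
s\dot\xi={}&-\chi\big[u(\Phi+n^\top\xi)-I\big]+(K_2-I)n-m\Lambda\\
&+s\big[K_2\xi-\xi u(\Phi^\top\Phi+\xi^\top\xi)-\xi(\Phi-I)\big].
\end{aligned}
$$
Let $x_*=(K_1,I,0,0)$. The system has the form
$$
\dot x=f(x,\xi),\qquad s\dot\xi=h(x,\xi),\qquad\text{with}\quad f(x_*,\xi)=0,\quad h(x_*,\xi)=-\xi\Lambda. \tag{12}
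$$
The functions $f$ and $h$ are smooth on a full neighborhood of $(x_*,0)$, including points where $s$ is singular or indefinite.

The Jacobian $F=\partial_xf(x_*,0)$ is block diagonal. On $(u,a)$ it is (9) with $K_1$ in place of $K$. On $s$ it is $-\{K_2,\cdot\}$. On $w$ it is
$$
w\mapsto(K_2w-wK_1)\Lambda^{-1},\quad\text{with eigenvalues}\quad\frac{\mu'-\mu_i}{\mu_i-1}, \tag{13}
$$
where $\mu'$ runs over the eigenvalues of $K_2$.

**Lemma 4.** *Let $P$ be nondegenerate of rank $r<d$. Suppose that either (i) some eigenvalue in (13) is positive, or (ii) some $\mu_i<1$. Then $P$ has a neighborhood $\mathcal N$ in $\mathcal P$ such that the admissible initializations converging to a point $(K\tilde P,\tilde P)$ with $\tilde P\in\mathcal N$ form a null set.*

*Proof.* In this proof, constants depend only on $K$ and $P$. For small $\delta>0$, let $\mathcal S$ be the Borel set of points $(x,\xi)$ whose trajectories satisfy
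$$
\|x(t)-x_*\|+\|\xi(t)\|\le\delta,\qquad\int_t^{t+1}\|\dot\xi\|^2\le\delta\qquad\text{for all }t\ge0 .
$$
We first show that $\mathcal S$ is null.

Take two trajectories $(x,\xi)$ and $(x',\xi')$ starting in $\mathcal S$. Write $\Delta x=x-x'$, $\Delta\xi=\xi-\xi'$ and $\varrho^2=\|\Delta x\|^2+\|\Delta\xi\|^2$. By (12), we have $\|s\|+\|\dot s\|=O(\delta)$ and
$$
\begin{aligned}
\Delta\dot x&=F\Delta x+O(\delta\varrho),\\
s\Delta\dot\xi&=h(x,\xi)-h(x',\xi')-(s-s')\dot\xi'\\
&=-\Delta\xi\,\Lambda+O\big((1+\|\dot\xi'\|)\|\Delta x\|+\delta\|\Delta\xi\|\big).
\end{aligned}
$$
Let $p=\langle s\Delta\xi,\Delta\xi\,\Lambda\rangle$. Then
$$
\dot p=2\langle s\Delta\dot\xi,\Delta\xi\,\Lambda\rangle+\langle\dot s\Delta\xi,\Delta\xi\,\Lambda\rangle\le-c_0\|\Delta\xi\|^2+C_0(1+\|\dot\xi'\|^2)\|\Delta x\|^2,
$$
with $c_0,C_0>0$ independent of small $\delta$.

To absorb $\|\dot\xi'\|^2$, define $\beta(t)=\int_t^\infty e^{t-\theta}\|\dot\xi'(\theta)\|^2d\theta$. Then $0\le\beta\le2\delta$ and $\dot\beta=\beta-\|\dot\xi'\|^2$. Hence $\tilde p=p+C_0\beta\|\Delta x\|^2$ satisfies
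$$
\tilde p=O(\delta\varrho^2),\qquad \dot{\tilde p}\le-c_0\|\Delta\xi\|^2+C_0\|\Delta x\|^2+O(\delta\varrho^2).
$$

Choose $\gamma>0$ smaller than every positive eigenvalue in (13). Then $F-\gamma I$ has no eigenvalue on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric operator $\Gamma$, possibly indefinite, with
$$
(F-\gamma I)^\top\Gamma+\Gamma(F-\gamma I)\succeq(C_0+c_0)I. \tag{14}
$$
For small $\delta$, the function $\mathcal E=\langle\Delta x,\Gamma\Delta x\rangle-\tilde p$ then obeys
$$
\dot{\mathcal E}\ge2\gamma\mathcal E+c_0\varrho^2-O(\delta\varrho^2)\ge2\gamma\mathcal E .
$$
Since $\mathcal E$ is bounded, we must have $\mathcal E(0)\le0$.

In case (i), let $e$ be a unit eigenvector of $F$ with a positive eigenvalue. By (14), $\langle e,\Gamma e\rangle>0$. Take $\delta$ so small that $2C_0\delta<\langle e,\Gamma e\rangle$. Two points of $\mathcal S$ differing by a nonzero multiple of $(e,0)$ would have $\mathcal E(0)>0$.

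In case (ii), let $\zeta\neq0$ be a matrix supported on a column $i$ with $\Lambda_{ii}<0$. Two points of $\mathcal S$ differing by a nonzero multiple of $(0,\zeta)$ would have $\mathcal E(0)=-p(0)>0$, because $s\succ0$.

In both cases $\mathcal S$ meets each line of a fixed direction at most once. By Fubini's theorem, it is null.

Now take $\mathcal N$ small. Every $\tilde P\in\mathcal N$ has the same rank and the same $\mu_i$ as $P$, so Lemma 3 applies to any trajectory converging to $(K\tilde P,\tilde P)$. Along such a trajectory, $x$ and $n$ converge to limits as close to $x_*$ and $0$ as we wish. Lemma 3 gives $\xi-n\to0$ and $\dot G\to0$. It also gives $\int_t^{t+1}\|\dot\xi\|^2\to0$, because $\dot\xi=(\dot Z_2-\xi\dot G_1)G_1^{-1}$. So the trajectory lies in $\mathcal S$ at some integer time.

Each fixed-time map of the flow (1) is a diffeomorphism onto its image, and $(G,H)\mapsto(x,\xi)$ is a submersion. Preimages of null sets under such maps are null. A union over integer times proves the lemma. $\blacksquare$

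We can now finish the proof of Theorem 3. If $\lambda_d>1$, every rank-$r$ element of $\mathcal P$ is nondegenerate. A non-principal one has $\mu'>\mu_i>1$ for some $\mu'$ and $i$, so it satisfies (i). Countably many neighborhoods from Lemma 4 cover all such projections. Hence the limit in Lemma 2 is principal for almost every initialization. $\blacksquare$

### B.4 Proof of Theorem 4

Let $P$ be the unique principal projection.

**Part (a).** Here $\Lambda\succ0$, and all eigenvalues of $F$ have negative real part. Let $y=x-x_*$. As long as $\|y\|+\|\xi\|\le\delta$, the system (12) and its time derivative give
$$
\dot y=Fy+O(\delta\|y\|),\qquad s\dot\xi=-\xi\Lambda+O(\|y\|),\qquad s\ddot\xi=-\dot\xi\Lambda+O(\|y\|+\delta\|\dot\xi\|),
$$
with constants depending only on $K$. So, for small $\delta$, the nonnegative function $p=\langle s\xi,\xi\Lambda\rangle+\langle s\dot\xi,\dot\xi\Lambda\rangle$ satisfies
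$$
\dot p\le-2c_1\big(\|\xi\|^2+\|\dot\xi\|^2\big)+C_1\|y\|^2 .
$$
Choose $\Gamma\succ0$ with $F^\top\Gamma+\Gamma F=-(C_1+2)I$, and let $\mathcal E=\langle y,\Gamma y\rangle+p+c_1\|\xi\|^2$. For small $\delta$,
$$
\mathcal E\ge c\big(\|y\|^2+\|\xi\|^2\big),\qquad \dot{\mathcal E}\le-\|y\|^2-c_1\big(\|\xi\|^2+\|\dot\xi\|^2\big)\le-c\,\mathcal E .
$$
A trajectory starting in the $\delta$-neighborhood with $\mathcal E$ small enough therefore stays there, and $(y,\xi)\to0$. This implies $U\to KP$.

These starting points form an open set, since $\dot\xi=s^{-1}h$ is continuous for $s\succ0$. The set is nonempty: at $x=(K_1,I,0,\epsilon I)$ and $\xi=0$, we have $h=0$ and $\mathcal E=O(\epsilon^2)$.

**Part (b).** By (3), the matrix $W=U-A$ solves the stable linear equation
$$
\dot W=-\{K,W\}+\{K-I,U\}.
$$
If $U\to KP$, then $W\to(K-I)P$, and hence $A\to P$. The projection $P$ is nondegenerate and satisfies (ii), so Lemma 4 applies.

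**Part (c).** Write $\lambda=\lambda_1>1$ and define the scalars
$$
\rho=\|G\|^2,\quad N=G^\top Z,\quad \Delta=G^\top(\lambda I-K)G\ge0,\quad a=v^\top Av,\quad b=(v^\top G)^2-a .
$$
By assumption $b(0)>0$. By (3), $\dot b=2(\lambda-1)a-2b$, so $b$ stays positive. Cauchy–Schwarz gives $a+b\le aN$, that is, $N-1\ge b/a>0$. Therefore
$$
\tfrac12\tfrac{d}{dt}\log b\ge\frac{\lambda-N}{N-1}\ge\frac{\lambda-N}{\lambda-1}.
$$
We also have $\dot\rho=2(N-\rho)$ and $\|Z\|^2\ge N^2/\rho$. By (6),
$$
\tfrac12\tfrac{d}{dt}(N+\Delta)=-\|Z\|^2(N-1)+(\lambda-1)N-\Delta. \tag{15}
$$
Define
$$
V_3=N+\Delta+\tfrac32\rho^2-(2\lambda+1)\rho-\lambda(\lambda-1)\log b.
$$
Then
$$
\begin{aligned}
\tfrac12\dot V_3&\le-\frac{N^2(N-1)}{\rho}+(\lambda-1)N-\Delta+(3\rho-2\lambda-1)(N-\rho)+\lambda(N-\lambda)\\
&=-\frac{(N-\rho)^2(N+2\rho-1)}{\rho}-(\rho-\lambda)^2-\Delta\\
&\le-2(N-\rho)^2-(\rho-\lambda)^2-\Delta .
\end{aligned}
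$$
Since $b\le\rho$, the function $V_3$ is bounded below, and $N$ and $\rho$ stay bounded. Integrating the last inequality shows that $\rho\to\lambda$, $N\to\lambda$ and $\Delta\to0$ in measure.

The derivatives of $\rho$, $(N-1)^2$ and $N+\Delta$ are bounded above, by the formula for $\dot\rho$, (7) and (15). By (F1), all three converge. Thus $\rho\to\lambda$ and $\Delta\to0$. As $\lambda_1>\lambda_2$, this means $GG^\top\to\lambda vv^\top$. $\blacksquare$
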